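# Keep the Last Iterate: Sharp Step Sizes for Inexact SVRG

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a new analysis of the stochastic variance-reduced gradient (SVRG) method with an inexact control variate, leaving the algorithm unchanged. We first prove a linear rate for every inner-loop length and every step size below $1/L$. The error enters only through its square, the iterates need not be bounded, and the threshold $1/L$ is sharp. We further (i) analyze the version used in practice, which restarts from the last inner iterate, and show that epochs of length $O(\kappa\log\log\kappa)$ suffice at any fixed fraction of the step size $1/L$, where earlier analyses of this version needed length $\kappa^2$, (ii) cover the last iterate for arbitrary epoch lengths at a logarithmically smaller step size, (iii) show that on large data sets the last iterate has a strictly better worst-case rate than a random iterate, and (iv) bound the cost of growing-batch strategies.

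## 1 Introduction

We study the minimization of a finite average of smooth convex functions,
$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$
When $f$ is strongly convex with condition number $\kappa$, the stochastic average gradient method [1] converges linearly using one example per iteration, at the price of storing past gradients. The SVRG method of Johnson & Zhang [2] replaces this memory by an occasional full gradient, and reaches accuracy $\epsilon$ with $O((n+\kappa)\log(1/\epsilon))$ gradient evaluations. Babanezhad et al. [3] showed that the full gradient may be computed with a decreasing error. Their guarantee requires bounded iterates, a step size below $1/(4L)$, an inner loop longer than $\kappa$, and a restart from a random inner iterate. They point out that practical implementations instead use a step size of $1/L$, an inner loop of length $n$, and the last iterate.

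Later work relaxed some of these requirements by modifying the method. Lei & Jordan [4, 5] make the epoch length geometrically distributed. This allows short epochs, step sizes below $1/(3L)$ when the full gradient is exact, and sub-sampled control variates without bounded iterates. Kovalev et al. [6] refresh the reference point by coin flips, and Sebbouh et al. [7] use a weighted average of iterates, both with step size $1/(6L)$.

Less is known about restarting from the last iterate of a fixed-length loop. The bounds of Tan et al. [8] and Hu et al. [9] need a step size below $1/(\kappa L)$ and give $O((n+\kappa^2)\log(1/\epsilon))$ evaluations. One can do better by applying recent last-iterate bounds for stochastic gradient (SG) methods [10, 11] to the inner loop. In particular, Theorem 2 of Attia et al. [10] yields epochs of length $O(\kappa\log\kappa)$, provided the step size is $O(1/(L\log\kappa))$.

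In this work we first determine the range of step sizes on which the original method converges, and prove a rate with errors for all inner-loop lengths (§3). We next treat the last iterate, reducing the epoch length to $O(\kappa\log\log\kappa)$ at any fixed fraction of $1/L$ (§4). We then apply both results to growing batches (§5) and to other sampling schemes (§6).

## 2 Notation and SVRG Algorithm

Each $f_i$ is convex with an $L$-Lipschitz gradient $f_i'$, and $f$ is $\mu$-strongly convex with minimizer $x^*$. Epoch $s$ starts at $x_0=x^s$, forms a control variate $g^s=f'(x^s)+e^s$, and takes the steps
$$x_t=x_{t-1}-\eta\big(f_{i_t}'(x_{t-1})-f_{i_t}'(x^s)+g^s\big),\qquad t=1,\dots,m.\tag{2}$$
The indices $i_t$ are independent and uniform. There are two ways to end the epoch:

- **Option I:** $x^{s+1}=x_m$.
- **Option II:** $x^{s+1}=x_t$ for $t$ drawn uniformly from $\{1,\dots,m\}$.

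The error $e^s$ may be biased and may depend on the past. We only require that the random indices of epoch $s$ are drawn independently of $(x^s,e^s)$. We write
$$\Delta(x)=f(x)-f(x^*),\quad \Delta_0=\Delta(x^0),\quad \kappa=L/\mu,\quad \theta=\eta L,\quad a=\eta\mu m.$$
In complexity bounds we take $\epsilon\le\Delta_0/2$, and we read $\log\kappa$, $\log\log\kappa$ and $\log n$ as being at least $1$.

In this notation, Proposition 1 of [3] states that if $\|x_t-x^*\|\le Z$ for all $t$, then Option II satisfies
$$\mathbb E\Delta(x^{s+1})\le\frac{2\theta+1/a}{1-2\theta}\,\mathbb E\Delta(x^s)+\frac{Z\,\mathbb E\|e^s\|+\eta\,\mathbb E\|e^s\|^2}{1-2\theta},\tag{3}$$
provided the first coefficient lies in $(0,1)$. This forces $\theta<1/4$ and $a>1$.

## 3 SVRG with Error

We begin with Option II.

**Proposition 1.** *Let $m\ge1$ and $0<\eta\le1/L$, and define*
$$\gamma=\frac{(1-\theta)a}{1-\theta+a}+\eta\mu .$$
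*Then SVRG with Option II has the following properties.*

*(a) If $e^s=0$, then $\mathbb E\Delta(x^{s+1})\le(1-\gamma)\,\mathbb E\Delta(x^s)$.*

*(b) If $\eta<1/L$, then for every $\delta\in(0,1]$,*
$$\mathbb E\Delta(x^{s+1})\le\big(1-(1-\delta)\gamma\big)\mathbb E\Delta(x^s)+\frac{12\min\{a,1\}}{\delta(1-\theta)}\cdot\frac{\mathbb E\|e^s\|^2}{\mu}.$$

*(c) If $\|x_t-x^*\|\le Z$ for all $t$, then*
$$\mathbb E\Delta(x^{s+1})\le\Big(\theta+\frac{(1-\theta)^2}{a}\Big)\mathbb E\Delta(x^s)+(1+\theta)Z\,\mathbb E\|e^s\|.$$

The proof is in Appendix A. Part (c) improves every term of (3) under the same assumption, while parts (a) and (b) do not need that assumption. Since $1/\gamma\le1/(1-\theta)+1/a$, exact SVRG with $m=n$ and any fixed $\theta\in(0,1)$ needs $O((n+\kappa)\log(\Delta_0/\epsilon))$ evaluations. These parameter choices do not involve $\mu$.

Part (b) also tolerates larger errors than (3). Suppose that $\mathbb E\|e^s\|^2=O(\tilde\rho^{\,s})$ for some $\tilde\rho<1-\gamma$. Taking the summable sequence $\delta=(s+1)^{-2}$ and unrolling gives $\mathbb E\Delta(x^s)=O((1-\gamma)^s)$. Thus only the *squared* error must decay at the target rate, whereas (3) requires this of the error itself.

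If the errors do not decay, then $\delta=1/2$ gives
$$\limsup_s\mathbb E\Delta(x^s)\le\frac{96}{(1-\theta)^2\mu}\sup_s\mathbb E\|e^s\|^2$$
for every $m$. The dependence on $e^s$ and $\mu$ is optimal. Indeed, with $f_i(x)=\mu x^2/2$ and a constant error $e$, the iterates converge to a point where $\Delta=e^2/(2\mu)$.

### 3.1 Largest Step Size

A one-dimensional problem shows that the range of step sizes cannot be enlarged.

**Proposition 2.** *Let a fraction $1/\kappa\in(0,1)$ of the $f_i$ equal $Lx^2/2$ and let the rest be zero. Let $e^s=0$ and $0<\theta<2$. For either option, $\mathbb E\Delta(x^s)=\rho_m^s\Delta_0$, where $\rho_m$ depends only on $\theta$, $\kappa$, $m$ and the option, and*
$$\lim_{m\to\infty}\rho_m=\frac{\theta}{2-\theta}\Big(1-\frac1\kappa\Big).$$
*For Option II with $\theta\le1$ and $m\ge\kappa\ge2$, we also have $\rho_m\ge c\sqrt{\kappa/m}$ for an absolute constant $c>0$.*

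The proof is in Appendix B. For every $\theta\in(1,2)$, both options diverge in expectation if first $\kappa$ and then $m$ are taken large enough. This includes instances with $m=n$. For $\theta\ge2$, even gradient descent fails.

At $\eta=1/L$ the limit is $1-1/\kappa$, which is exactly the factor in Proposition 1(a). So at this popular step size Option II still converges, but in the worst case a whole epoch makes no more progress than one full gradient step.

## 4 Using the Last Iterate

For Option I we use a different measure of progress. Define
$$G(x,y)^2=\frac1n\sum_{i=1}^n\|f_i'(x)-f_i'(y)\|^2,\qquad N(x,y)^2=\frac{G(x,y)^2}{2L}+\frac\mu2\|x-y\|^2 .$$
Both $G$ and $N$ satisfy the triangle inequality. For $M\ge1$, let
$$U_M(x)=\min_y\Big\{\sqrt{\Delta(y)}+M\,N(x,y)\Big\}.$$
This is the classical Lipschitz envelope [12] of $\sqrt\Delta$ in the metric $N$. It appears only in the analysis. We check in Appendix C that
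$$\frac\mu2\|x-x^*\|^2\le U_M(x)^2\le\Delta(x)\le\kappa\,U_M(x)^2,\qquad U_{\sqrt\kappa}(x)^2=\Delta(x).\tag{4}$$

**Proposition 3.** *Let $M,M'\ge1$. Suppose that $\tau=(1+M^{-2})\theta\le1$ and $a\ge1$, and set*
$$\xi=14\exp(-a/2)\log_2(32\kappa/\theta).$$
*Then SVRG with Option I satisfies*
$$\sqrt{\mathbb E\,U_{M'}(x^{s+1})^2}\le(\sqrt\tau+M'\xi)\sqrt{\mathbb E\,U_M(x^s)^2}+(2+M'\xi)\sqrt{\frac{\mathbb E\|e^s\|^2}{2\mu}} .$$

The proof is in Appendix C. To apply the result, fix any $\theta\in(0,1)$, take $M=M'=\sqrt{2/(1-\theta)}$, and choose
$$m\ge m_\theta:=\frac{2\kappa}{\theta}\ln\frac{160\log_2(32\kappa/\theta)}{(1-\theta)^{3/2}} .$$
Then $\sqrt\tau\le1-(1-\theta)/4$ and $M\xi\le(1-\theta)/8$, so
$$\sqrt{\mathbb E\,U_M(x^{s+1})^2}\le\Big(1-\frac{1-\theta}8\Big)\sqrt{\mathbb E\,U_M(x^s)^2}+3\sqrt{\frac{\mathbb E\|e^s\|^2}{2\mu}}.\tag{5}$$
Hence, with long enough epochs, the last iterate converges linearly for every $\eta<1/L$. By Proposition 2 this threshold is sharp.

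For fixed $\theta$ we have $m_\theta=O(\kappa\log\log\kappa)$. By (4) and (5), exact SVRG with Option I reaches $\mathbb E\Delta\le\epsilon$ within
$$O\big((n+\kappa\log\log\kappa)\log(\kappa\Delta_0/\epsilon)\big)$$
gradient evaluations. The $\kappa$ inside the last logarithm disappears if we add one final epoch of length $O(\kappa\log\kappa)$, because Proposition 3 then applies to that epoch with $M'=\sqrt\kappa$ and $M'\xi\le1$.

### 4.1 Short Inner Loops

With a logarithmically smaller step size, no lower bound on $m$ is needed.

**Proposition 4.** *Let $m\ge1$ and $0<\eta\le1/(44L(1+\ln m))$. For every $\delta\in(0,1]$, SVRG with Option I satisfies*
$$\mathbb E\Delta(x^{s+1})\le\Big(1-\frac{(1-\delta)a}{2+4a}\Big)\mathbb E\Delta(x^s)+\frac{21\min\{a,1\}}{\delta}\cdot\frac{\mathbb E\|e^s\|^2}{\mu}.$$

The proof is in Appendix D. With $m=n$ and the largest permitted $\eta$, exact SVRG needs $O((n+\kappa\log n)\log(\Delta_0/\epsilon))$ evaluations, again without knowledge of $\mu$.

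### 4.2 Comparing the Two Options

When $n\gg\kappa$, Hannah et al. [13] observed that a smaller step size makes each SVRG epoch contract by much more than a constant. By Propositions 1(a) and 2, the best worst-case factor for Option II over $\eta\le1/L$ is $\Theta(\sqrt{\kappa/m})$.

The last iterate does better. Take $\theta=2\kappa(\ln m)/m$, with $m\ge2$ large enough that $\theta\le1/2$. Then $\tau\le2\theta$ and $\xi=O((\log m)/m)$. Proposition 3 with $M=M'=\sqrt\kappa$ and $e^s=0$ gives
$$\mathbb E\Delta(x^{s+1})\le O\Big(\frac{\kappa\log m}{m}\Big)\,\mathbb E\Delta(x^s).$$
Up to the logarithm, this is the square of the best factor for Option II. For fixed $\kappa$ and $m=n\to\infty$, one epoch of Option I is therefore worth two epochs of Option II.

## 5 SVRG with Batching

As in [3], let $g^s$ be the average of $f_i'(x^s)$ over a batch $\mathcal B^s$ sampled without replacement. We do not assume a uniform variance bound. Following [4], we use only $\sigma^2=\frac1n\sum_i\|f_i'(x^*)\|^2$.

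**Proposition 5.** *Let $\eta=1/(2L)$, $\epsilon_s=(31/32)^s\Delta_0$, and*
$$|\mathcal B^s|=\min\Big\{n,\Big\lceil C\Big(\kappa+\frac{\sigma^2}{\mu\epsilon_s}\Big)\Big\rceil\Big\}$$
*for a suitable absolute constant $C$. Option II with $m=\lceil2\kappa\rceil$ has $\mathbb E\Delta(x^s)\le\epsilon_s$. Option I with $m=\lceil m_{1/2}\rceil$ has $\mathbb E\,U_2(x^s)^2\le\epsilon_s$. In both cases, the number of gradient evaluations until $\epsilon_s\le\epsilon$ is*
$$O\Big(m\log\frac{\Delta_0}\epsilon+n\log\Big(1+\frac{\sigma^2}{n\mu\epsilon}\Big)\Big).$$

The proof is in Appendix E. The second term is at most $\sigma^2/(\mu\epsilon)$. In the bound of [4, Corollary 3.8], that quantity is multiplied by a logarithm. As in that corollary, the batch size depends on problem constants.

## 6 Non-Uniform Sampling and Mini-Batches

Suppose that $f_i'$ is $L_i$-Lipschitz, let $\bar L$ be the mean of the $L_i$, and let $L_f\le\bar L$ be the Lipschitz constant of $f'$. Draw $b$ independent indices with the probabilities $L_i/(n\bar L)$ of Xiao & Zhang [14]. In (2), replace $f_{i_t}'$ by the average $h$ of the sampled maps $(\bar L/L_i)f_i'$, and redefine $G(x,y)^2=\mathbb E\|h(x)-h(y)\|^2$.

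The proofs of Propositions 1, 3 and 4 use the sampling only through $\mathbb Eh=f'$, the triangle inequality for $G$, and inequality (6) below. The constant $L$ enters only through (6) and the smoothness of $f$. Here
$$G(x,y)^2=\frac1{bn}\sum_i\frac{\bar L}{L_i}\|f_i'(x)-f_i'(y)\|^2+\Big(1-\frac1b\Big)\|f'(x)-f'(y)\|^2,$$
so (6) holds with $L$ replaced by $\bar L/b+(1-1/b)L_f$, which is at least $L_f$. The three propositions therefore hold with this constant.

## 7 Discussion

The original SVRG iteration needs no modification to work with short epochs, unbounded iterates, biased control variates, or step sizes close to $1/L$. Restarting from the last iterate costs at most a factor of $\log\log\kappa$ in the epoch length, and it is faster when $n\gg\kappa$.

These results concern SVRG itself. Accelerated methods [15] have a better dependence on $\kappa$ when $\kappa\gg n$. We have not removed the factor $\log\log\kappa$, and we do not know whether Option I converges for every $m$ at a step size $c/L$ with $c$ universal. Both questions appear related to the open problem of whether last-iterate bounds for smooth SG need logarithmic factors [11].

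## Appendix A: Convergence Rate with a Random Iterate

In Appendices A, C and D we study one epoch conditionally on $w=x^s$ and $e=e^s$. Each inner iterate then takes finitely many values, so all expectations are finite. For the analysis we continue (2) beyond step $m$. Let
$$\phi(x)=f(x)+\langle e,x\rangle,\qquad z=\operatorname{argmin}\phi,\qquad \Phi=\phi(w)-\phi(z).$$
The control variate is $g=\phi'(w)$. The search direction $v_i(x)=f_i'(x)-f_i'(w)+g$ has mean $\phi'(x)$, so the epoch is an exact SVRG epoch for $\phi$. Its first step $x_1=w-\eta g$ is deterministic.

The functions $f$ and $\phi$ share the Bregman divergence $D(y,x)=\phi(y)-\phi(x)-\langle\phi'(x),y-x\rangle$. By [16, Theorem 2.1.5],
$$\|f_i'(y)-f_i'(x)\|^2\le2L\big[f_i(y)-f_i(x)-\langle f_i'(x),y-x\rangle\big].$$
Averaging over $i$, and recalling strong convexity, we have for all $x,y$
$$G(x,y)^2\le2L\,D(y,x),\qquad \mu\|x-y\|^2\le2D(y,x).\tag{6}$$

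### A.1 Basic Inequalities

Allen-Zhu [15] cancels the variance bound $2LD(w,x)$ by adding a momentum term that pulls the iterate toward $w$. We obtain this cancellation without changing the algorithm, by moving the *comparison point* toward $w$.

**Lemma 1.** *Let $\tau\in[0,1]$, let $x,y,u$ be any points, and put $c=\tau y+(1-\tau)u-\eta g$. Then*
$$\mathbb E\|x-\eta v_i(x)-c\|^2\le\|x-c\|^2-2\eta\big[\phi(x)-\tau\phi(y)-(1-\tau)\phi(u)\big]-\eta^2\|g\|^2+Q,$$
*where $Q=\eta^2G(x,w)^2-2\eta\tau D(y,x)$. If $y=w$ and $\tau=\theta$, then $Q\le0$.*

*Proof.* Since $v_i(x)-g$ has mean $\phi'(x)-g$ and second moment $G(x,w)^2$,
$$\mathbb E\|v_i(x)\|^2=G(x,w)^2+2\langle\phi'(x),g\rangle-\|g\|^2 .$$
The left side of the claim therefore equals
$$\|x-c\|^2-2\eta\langle\phi'(x),x-\tau y-(1-\tau)u\rangle+\eta^2G(x,w)^2-\eta^2\|g\|^2 .$$
Now use $\langle\phi'(x),x-y\rangle=\phi(x)-\phi(y)+D(y,x)$ and $\langle\phi'(x),x-u\rangle\ge\phi(x)-\phi(u)$. The last statement follows from (6). ∎

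We measure the progress of an epoch against that of a proximal step,
$$\Gamma(\lambda)=\max_u\Big\{\phi(w)-\phi(u)-\frac{\|u-w\|^2}{2\lambda}\Big\}.$$
This function is nondecreasing in $\lambda$, and
$$\Gamma(\lambda)\ge\frac{\lambda\mu}{1+\lambda\mu}\,\Phi,\qquad \Gamma(\lambda)\ge\tfrac12\Gamma(2\lambda).\tag{7}$$
For the first bound, take $u=w+\alpha(z-w)$ with $\alpha=\lambda\mu/(1+\lambda\mu)$. Strong convexity gives $\phi(u)\le\phi(w)-\alpha\Phi-\frac\mu2\alpha(1-\alpha)\|w-z\|^2$, and the two quadratic terms cancel. For the second bound, take the midpoint of $w$ and the maximizer for $2\lambda$, and use convexity.

From now on we write
$$\Gamma=\Gamma(2\eta m),\qquad b_t=\mathbb E\phi(x_t)-\phi(w)+\tfrac52\Gamma .$$
The next lemma replaces the assumption of bounded iterates.

**Lemma 2.** *If $\theta\le1$ and $0\le t\le m$, then*
$$\mathbb E\|x_t-w\|^2\le\min\{4\eta m\Gamma,\;4b_t/\mu\},\qquad \mathbb E\,G(x_t,w)^2\le4Lb_t .$$

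*Proof.* Let $R=\max_{t\le m}\mathbb E\|x_t-w\|^2$ and $K=\Gamma+R/(4\eta m)$. The definition of $\Gamma$ gives $\phi(w)-\mathbb E\phi(x_t)\le K$ for $t\le m$. Apply Lemma 1 with $y=u=w$ and $\tau=\theta$, so that $c=x_1$:
$$\mathbb E\|x_{t+1}-x_1\|^2\le\mathbb E\|x_t-x_1\|^2+2\eta K-\eta^2\|g\|^2,\qquad1\le t\le m .$$
The case $t=1$ shows that $\|x_1-w\|^2=\eta^2\|g\|^2\le2\eta K$. For $2\le t\le m$, Young's inequality gives
$$\mathbb E\|x_t-w\|^2\le\tfrac t{t-1}\,\mathbb E\|x_t-x_1\|^2+t\eta^2\|g\|^2\le2\eta Kt .$$
Hence $R\le2\eta m\Gamma+R/2$, which means $R\le4\eta m\Gamma$.

Next let $y=(x_t+w)/2$. Then $\mathbb E\phi(y)\ge\phi(w)-\Gamma-R/(16\eta m)\ge\phi(w)-\frac54\Gamma$, so
$$\mathbb E[D(x_t,y)+D(w,y)]=\mathbb E[\phi(x_t)+\phi(w)-2\phi(y)]\le b_t .$$
By (6) and the triangle inequality, $D(x_t,y)+D(w,y)$ is at least $\mu\|x_t-w\|^2/4$ and at least $G(x_t,w)^2/(4L)$. ∎

The following lemma converts progress on $\phi$ into progress on $f$.

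**Lemma 3.** *Let $\theta\le1$, let $x^+$ be the output of either option, and put $P=\phi(w)-\mathbb E\phi(x^+)$. Suppose that $P\ge\gamma'\Phi$ and $P\ge\beta\Gamma$ for some $\gamma',\beta>0$. Then for $\delta\in(0,1]$,*
$$\mathbb E\Delta(x^+)\le\big(1-(1-\delta)\gamma'\big)\Delta(w)+\Big(\gamma'+\frac{5\min\{a,1\}}\beta\Big)\frac{\|e\|^2}{\delta\mu}.$$

*Proof.* Since $P\ge0$, Lemma 2 gives
$$\mathbb E\|x^+-w\|^2\le\min\{4\eta m,10/\mu\}\,\Gamma\le\frac{10\min\{a,1\}}{\beta\mu}P .$$
By the Cauchy–Schwarz and Young inequalities,
$$\Delta(w)-\mathbb E\Delta(x^+)=P-\langle e,w-\mathbb Ex^+\rangle\ge\Big(1-\frac\delta2\Big)P-\frac{5\min\{a,1\}}{\beta}\cdot\frac{\|e\|^2}{\delta\mu}.$$
In the same way, using $\|w-x^*\|^2\le2\Delta(w)/\mu$,
$$\Phi\ge\phi(w)-\phi(x^*)=\Delta(w)+\langle e,w-x^*\rangle\ge\Big(1-\frac\delta2\Big)\Delta(w)-\frac{\|e\|^2}{\delta\mu}.$$
Combine these using $P\ge\gamma'\Phi$ and $(1-\delta/2)^2\ge1-\delta$. ∎

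### A.2 Proof of Proposition 1

Apply Lemma 1 with $y=w$ and $\tau=\theta$ at $x_1,\dots,x_m$, and sum. Since $x_1-c=(1-\theta)(w-u)$, for every $u$ we obtain
$$\frac1m\sum_{t=1}^m\mathbb E\phi(x_t)\le\theta\phi(w)+(1-\theta)\phi(u)+\frac{(1-\theta)^2\|w-u\|^2}{2\eta m}-\frac\eta2\|g\|^2 .\tag{8}$$
Optimizing over $u$ shows that Option II has
$$P\ge(1-\theta)\,\Gamma\Big(\frac{\eta m}{1-\theta}\Big)+\frac\eta2\|g\|^2,$$
where the first term is read as zero if $\theta=1$. By (7) and $\|g\|^2\ge2\mu\Phi$, we get $P\ge\gamma\Phi$. When $e=0$ this is part (a).

For $\theta<1$, the same bound and (7) give $P\ge(1-\theta)\Gamma(\eta m)\ge\frac{1-\theta}2\Gamma$. Also $\gamma\le2\min\{a,1\}$. Lemma 3 with $\gamma'=\gamma$ and $\beta=(1-\theta)/2$ now gives part (b).

For part (c), take $u=x^*$ in (8) and subtract $\phi(x^*)$. Then use $\|w-x^*\|^2\le2\Delta(w)/\mu$ and $|\phi(x_t)-\phi(x^*)-\Delta(x_t)|\le Z\|e\|$ for $0\le t\le m$.

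In each case, taking the expectation over $(w,e)$ completes the proof. ∎

## Appendix B: Proof of Proposition 2

Let $p=1/\kappa$ and $r=1-\theta p$. We can write $x_t=y_tx^s$, where $y_0=1$ and
$$y_{t+1}-1=(1-\theta\chi_t)(y_t-1)-\theta p$$
for independent Bernoulli$(p)$ variables $\chi_t$. The multipliers of different epochs are independent and identically distributed. Hence $\mathbb E\Delta(x^s)=\rho_m^s\Delta_0$, with $\rho_m=\mathbb Ey_m^2$ for Option I and $\rho_m=\frac1m\sum_{t=1}^m\mathbb Ey_t^2$ for Option II.

The mean of $y_t$ is $r^t$. Its variance satisfies $V_0=0$ and
$$V_{t+1}=\big(1-\theta p(2-\theta)\big)V_t+\theta^2p(1-p)(1-r^t)^2 .$$
Here $|r|<1$, and the coefficient of $V_t$ lies in $[r^2,1)$. Therefore $\mathbb Ey_t^2=r^{2t}+V_t\to\theta(1-p)/(2-\theta)$, which gives the limit for both options.

Now assume $\theta\le1$ and $p\le1/2$, and let $\ell=\lceil1/(\theta p)\rceil\le2/(\theta p)$. Since $r\ge4^{-\theta p}$, we have $r^{2t}\ge c_0:=4^{-16}$ for $t\le4\ell$. If $m\le4\ell$, then $\rho_m\ge c_0\ge c_0\sqrt{\kappa/m}$.

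Otherwise, for $t\ge2\ell$, unroll the recursion and keep its last $\ell$ terms. Since $1-r^j\ge1/2$ for $j\ge\ell$, this gives $V_t\ge\ell r^{2\ell}\theta^2p/8\ge c_0\theta/8$. At least half of the indices $t\le m$ satisfy $t\ge2\ell$, so
$$\rho_m\ge c_0\Big(\frac\ell m+\frac\theta{16}\Big)\ge c_0\Big(\frac\kappa{\theta m}+\frac\theta{16}\Big)\ge\frac{c_0}2\sqrt{\frac\kappa m}.\qquad∎$$

## Appendix C: Convergence Rate with the Last Iterate

We first verify (4). Taking $y=x$ gives $U_M^2\le\Delta$. For every $y$,
$$\sqrt{\mu/2}\,\|x-x^*\|\le\sqrt{\Delta(y)}+N(x,y).$$
This gives the lower bound on $U_M$, and then $\Delta(x)\le\frac L2\|x-x^*\|^2\le\kappa U_M(x)^2$. Since $\|f'\|^2\le2L\Delta$, the function $\sqrt\Delta$ is $\sqrt{L/2}$-Lipschitz in the Euclidean norm, and so $\sqrt\kappa$-Lipschitz for $N$. Hence $U_{\sqrt\kappa}=\sqrt\Delta$. The triangle inequality also shows that $U_M$ is $M$-Lipschitz for $N$.

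The proof of Proposition 3 bounds a long-run average of the inner iterates and then compares $x_m$ with that average. The comparison adapts a technique of Schliserman & Koren [11], who couple an SG trajectory with its time shifts at dyadic lags to bound the second moment of the last stochastic gradient. We combine it with the standard contraction of coupled SG chains under strong convexity (see, e.g., [17]), so that the logarithmic loss is multiplied by $\exp(-a/2)$. Applying the comparison to the envelope $U_M$ lets us keep the constant from Lemma 1, and thereby reach $1/L$.

Throughout this appendix the assumptions of Proposition 3 hold. Let
$$\omega=\frac{\|e\|}{\sqrt{2\mu}},\qquad A=N(w,z)^2,\qquad S(x,y)=\langle f'(x)-f'(y),x-y\rangle .$$
Since $S(x,y)=D(x,y)+D(y,x)$, inequality (6) gives
$$G(x,y)^2\le L\,S(x,y),\qquad\mu\|x-y\|^2\le S(x,y),\qquad N(x,y)^2\le S(x,y).\tag{9}$$
We will also use
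$$\Big|\sqrt{\Delta(x)}-\sqrt{\phi(x)-\phi(z)}\Big|\le\omega .\tag{10}$$
To prove (10), write $\Delta(x)=\phi(x)-\phi(z)-\langle e,x-z\rangle+\Delta(z)$. Strong convexity gives $\Delta(z)\le\|f'(z)\|^2/(2\mu)=\omega^2$ and $|\langle e,x-z\rangle|\le2\omega\sqrt{\phi(x)-\phi(z)}$. This proves one direction. Exchanging the roles of $f$ and $\phi$ proves the other.

### C.1 Long-Run Average

**Lemma 4.** *We have $\sqrt A\le\sqrt2\,(U_M(w)+\omega)$ and*
$$\limsup_{k\to\infty}\Big(\frac1k\sum_{t=m}^{m+k-1}\mathbb E\Delta(x_t)\Big)^{1/2}\le\sqrt\tau\,\big(U_M(w)+\omega\big)+\omega .$$

*Proof.* Let $y$ attain the minimum defining $U_M(w)$. By (6), $N(y,z)^2\le2(\phi(y)-\phi(z))$. The first claim follows from $\sqrt A\le N(w,y)+N(y,z)$, (10), and $M\ge1$.

By Young's inequality and (6),
$$G(x,w)^2\le(1+M^{-2})G(x,y)^2+(1+M^2)G(y,w)^2\le2L(1+M^{-2})\big[D(y,x)+M^2N(w,y)^2\big].$$
So in Lemma 1, with this $y$, with $u=z$ and with $\tau=(1+M^{-2})\theta$, we have $Q\le2\eta\tau M^2N(w,y)^2$. Sum that lemma over $t=m,\dots,m+k-1$ and divide by $2\eta k$. The initial distance term vanishes as $k\to\infty$, leaving
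$$\limsup_k\frac1k\sum_{t=m}^{m+k-1}\mathbb E[\phi(x_t)-\phi(z)]\le\tau\big[\phi(y)-\phi(z)+M^2N(w,y)^2\big]\le\tau\big(U_M(w)+\omega\big)^2 .$$
The last step uses (10). One more application of (10), together with Minkowski's inequality, proves the second claim. ∎

### C.2 Shifted Trajectories

**Lemma 5.** *For every $k\ge1$ there is a deterministic index $0\le t_k<1/(\eta\mu)$ such that*
$$\mathbb E\|x_{t_k+k}-x_{t_k}\|^2\le132A\min\{\eta k,1/\mu\}.$$

*Proof.* The vector $v_i(z)$ has mean zero and differs from $f_i'(z)-f_i'(w)$ by a constant. Hence $\mathbb E\|v_i(z)\|^2\le G(w,z)^2\le2LA$. By Young's inequality, (9) and $\theta\le1$,
$$\eta^2\,\mathbb E\|v_i(x)\|^2\le\eta^2\big(\tfrac32G(x,z)^2+6LA\big)\le\eta\big(\tfrac32S(x,z)+6A\big).\tag{11}$$
Put $r_t=\mathbb E\|x_t-z\|^2$ and $S_t=\mathbb ES(x_t,z)$. Since $\langle\phi'(x),x-z\rangle=S(x,z)$, inequality (11) gives
$$r_{t+1}\le r_t-\tfrac\eta2S_t+6\eta A .$$
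Because $S_t\ge\mu r_t$ and $r_0\le2A/\mu$, induction shows that $r_t\le12A/\mu$ for all $t$. Let $\ell=\lceil1/(\eta\mu)\rceil$. Summing the recursion shows that the average of $S_t$ over any $\ell$ consecutive indices is at most $24A/(\eta\mu\ell)+12A\le36A$.

For $j\ge t$, convexity gives
$$-\langle\phi'(x_j),x_j-x_t\rangle\le\phi(x_t)-\phi(x_j)\le\phi(x_t)-\phi(z)\le S(x_t,z).$$
Expanding $\|x_{j+1}-x_t\|^2$ for $j=t,\dots,t+k-1$ and using (11), we get
$$\mathbb E\|x_{t+k}-x_t\|^2\le2\eta kS_t+\eta\sum_{j=0}^{k-1}\big(\tfrac32S_{t+j}+6A\big).$$
The average of the right side over $t=0,\dots,\ell-1$ is at most $(72+54+6)\eta kA$. So some such $t$ has left side at most $132\eta kA$. For every $t$, the left side is also at most $2r_t+2r_{t+k}\le48A/\mu$. ∎

**Lemma 6.** *For every $k\ge1$ there are random pairs $(Y_j,Y_j')$, $0\le j<k$, such that $Y_j$ is distributed as $x_{m+j}$, $Y_j'$ is distributed as $x_{m+k+j}$, and*
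$$\frac1k\sum_{j=0}^{k-1}\mathbb E\,N(Y_j,Y_j')^2\le19^2A\exp(-a)\min\Big\{1,\frac1{\eta\mu k}\Big\}.$$

*Proof.* Start from $X_0=x_{t_k}$ and $X_0'=x_{t_k+k}$. Update both points by (2), with the same $w$ and $g$ and the same fresh indices. The inner iteration is a time-homogeneous Markov chain, so $X_j$ and $X_j'$ are distributed as $x_{t_k+j}$ and $x_{t_k+k+j}$.

Let $q_j=\mathbb E\|X_j-X_j'\|^2$. By (9) and $\theta\le1$,
$$q_{j+1}=q_j-2\eta\,\mathbb ES(X_j,X_j')+\eta^2\,\mathbb E\,G(X_j,X_j')^2\le q_j-\eta\,\mathbb ES(X_j,X_j').$$
Using (9) again, we obtain $q_j\le\exp(-\eta\mu j)q_0$ and $\sum_{j\ge J}\mathbb E\,N(X_j,X_j')^2\le q_J/\eta$ for every $J\ge0$.

Take $J=m-t_k$, which is nonnegative because $a\ge1$. Lemma 5 gives
$$q_J\le132\exp(1-a)\,A\min\{\eta k,1/\mu\}.$$
Since $132\exp(1)<19^2$, the pairs $(Y_j,Y_j')=(X_{J+j},X_{J+j}')$ have the required properties. ∎

### C.3 Proof of Proposition 3

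Define $h_k,\tilde h_k\ge0$ by
$$h_k^2=\frac1k\sum_{t=m}^{m+k-1}\mathbb E\,U_{M'}(x_t)^2,\qquad\tilde h_k^2=\frac1k\sum_{t=m+k}^{m+2k-1}\mathbb E\,U_{M'}(x_t)^2 .$$
We want to bound $h_1$. The function $U_{M'}$ is $M'$-Lipschitz for $N$, so Lemma 6 and Minkowski's inequality give
$$h_k-\tilde h_k\le19M'\sqrt A\exp(-a/2)\min\{1,(\eta\mu k)^{-1/2}\}.$$
Since $h_{2k}^2=(h_k^2+\tilde h_k^2)/2$, we have $h_{2k}\ge(h_k+\tilde h_k)/2$. Hence $h_k-h_{2k}\le(h_k-\tilde h_k)/2$. We sum this over $k=1,2,4,\dots$, using
$$\sum_{j\ge0}\min\{1,(\eta\mu2^j)^{-1/2}\}\le\log_2\frac1{\eta\mu}+1+\frac1{1-2^{-1/2}}\le\log_2\frac{32\kappa}\theta .$$
The result is
$$h_1\le\limsup_kh_k+\tfrac{19}2M'\sqrt A\exp(-a/2)\log_2(32\kappa/\theta).$$
Now apply Lemma 4, together with $U_{M'}^2\le\Delta$ and $19/\sqrt2<14$:
$$h_1\le(\sqrt\tau+M'\xi)\big(U_M(w)+\omega\big)+\omega\le(\sqrt\tau+M'\xi)U_M(w)+(2+M'\xi)\omega .$$
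Taking the $L^2$ norm over $(w,e)$ proves the proposition. ∎

## Appendix D: Proof of Proposition 4

We combine Lemma 2 with the suffix-averaging argument of Shamir & Zhang [18]. The variance of $v_i(x)$ is at most $G(x,w)^2$. For $x'=x-\eta v_i(x)$ and $\theta\le1$, convexity and smoothness therefore give
$$\mathbb E\|x'-u\|^2\le\|x-u\|^2-2\eta[\phi(x)-\phi(u)]+\eta^2\big(\|\phi'(x)\|^2+G(x,w)^2\big),$$
$$\mathbb E\phi(x')\le\phi(x)-\tfrac\eta2\|\phi'(x)\|^2+\tfrac\eta2G(x,w)^2 .$$
Let $B=\max_{0\le t\le m}b_t$. Add $1/(2\eta)$ times the first inequality to the second, and use Lemma 2. For $t<m$ and any $u$ determined by $i_1,\dots,i_t$, this gives
$$\mathbb E[\phi(x_{t+1})-\phi(u)]\le\frac{\mathbb E\|x_t-u\|^2-\mathbb E\|x_{t+1}-u\|^2}{2\eta}+4\theta B .\tag{12}$$

Fix $1\le T\le m$, and for $1\le k\le T$ let $\bar b_k$ be the average of $b_{T-k+1},\dots,b_T$. Summing (12) over $t=T-k,\dots,T-1$ with $u=x_{T-k}$ gives $\bar b_k\le b_{T-k}+4\theta B$. For $k<T$ it follows that
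$$(k+1)\bar b_{k+1}=k\bar b_k+b_{T-k}\ge(k+1)\bar b_k-4\theta B .$$
Dividing by $k+1$ and summing over $k$, we obtain
$$b_T=\bar b_1\le\bar b_T+4\theta B\ln m .\tag{13}$$

Let $\nu=4\theta(1+\ln m)$, so that $\nu\le1/11$. Since $\bar b_T\le b_0+4\theta B$ and $b_0=\frac52\Gamma$, inequality (13) gives $B\le\frac52\Gamma+\nu B$. Therefore $\nu B\le\Gamma/4$.

Now take $T=m$, and sum (12) over $t=0,\dots,m-1$ with $u$ equal to the maximizer in $\Gamma(\eta m)$. By (7),
$$\bar b_m\le\tfrac52\Gamma-\Gamma(\eta m)+4\theta B\le2\Gamma+4\theta B .$$
Then (13) gives $b_m\le2\Gamma+\nu B\le\frac94\Gamma$. Using (7) once more,
$$P=\phi(w)-\mathbb E\phi(x_m)\ge\frac\Gamma4\ge\frac a{2+4a}\,\Phi .$$
Apply Lemma 3 with $\beta=1/4$ and $\gamma'=a/(2+4a)\le\min\{a,1\}$, and take the expectation over $(w,e)$. ∎

## Appendix E: Proof of Proposition 5

Let $W_s=\mathbb E\Delta(x^s)$ for Option II and $W_s=\mathbb E\,U_2(x^s)^2$ for Option I. In both cases $W_0\le\epsilon_0$ and
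$$W_{s+1}\le\tfrac{15}{16}W_s+\frac{72}\mu\,\mathbb E\|e^s\|^2 .\tag{14}$$
For Option II, this follows from Proposition 1(b) with $\delta=1/2$, since $a\ge1$ and $\gamma\ge1/3$. For Option I, square (5) and use $(\lambda p+q)^2\le\lambda p^2+q^2/(1-\lambda)$ with $\lambda=15/16$.

For every $y$, the triangle inequality and (6) give $G(x,x^*)\le\sqrt{2L}\,\big(N(x,y)+\sqrt{\Delta(y)}\big)$. Hence $G(x,x^*)^2\le2LU_2(x)^2\le2L\Delta(x)$. Sampling without replacement has no more variance than sampling with replacement, so
$$\mathbb E\|e^s\|^2\le\frac1{|\mathcal B^s|}\,\mathbb E\Big[\frac1n\sum_i\|f_i'(x^s)\|^2\Big]\le\frac{2\sigma^2+4LW_s}{|\mathcal B^s|}.$$
Moreover, $e^s=0$ when $|\mathcal B^s|=n$. If $W_s\le\epsilon_s$ and $C=9216$, then the last term of (14) is at most $288\epsilon_s/C=\epsilon_s/32$. By induction, $W_s\le\epsilon_s$ for all $s$.

There are $O(\log(\Delta_0/\epsilon))$ epochs with $\epsilon_s>\epsilon$. Since $m\ge\kappa$, epoch $s$ costs $O(m+\min\{n,\sigma^2/(\mu\epsilon_s)\})$ evaluations. With $H=\sigma^2/(\mu\epsilon)$, the second terms sum to at most
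$$\sum_{j\ge0}\min\{n,(31/32)^jH\}=O\big(n\log(1+H/n)\big).\qquad∎$$
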